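# Exponent sets of best approximate solutions to inconsistent convex inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponent set of an inconsistent convex inequality system is the set of those $p\in[1,+\infty[$ for which the system has a best $\ell_p$-approximate solution. We study which sets occur when the robust sum of the constraints is proper. In a reflexive Banach space of dimension at least two, they are exactly the countable unions of sets closed under decreasing limits. They are exactly the $F_\sigma$ sets if the robust sum is required to be real-valued. From dimension three on, linear systems suffice. In a separable nonreflexive Banach space they are exactly the analytic sets. For linear systems in the plane with real-valued robust sum, the exponents $p>1$ at which existence switches satisfy $\sum(p-1)<+\infty$, and this condition is sharp. The examples show what can happen when either the cone condition or the compactness condition is removed from the existence theorems of Dinh, Goberna and Volle.

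**Keywords** Robust sum · Inconsistent inequality systems · Best approximation · Existence of optimal solutions · Analytic sets

## 1 Introduction

Dinh, Goberna and Volle [4] defined the *robust sum* $\sum^R_{i\in I}f_i$ of a family of proper functions as the supremum of its nonempty finite partial sums. One of its applications concerns a system
$$
(\mathrm S)\qquad \{f_i(x)\le 0,\ i\in I\}
$$
that has no solution, the $f_i$ being proper, lower semicontinuous (lsc) and convex on a space $X$. In this case $f:=\sum^R_{i\in I}f_i$ is the total residual $\sum_{i\in I}f_i^+$ [4, Lemma 2.5]. For $p\in[1,+\infty[$, a *best $\ell_p$-approximate solution* of (S) is a minimizer of the robust sum
$$
F_p:=\sum_{i\in I}(f_i^+)^p
$$
(see [4, Section 1]). A best $\ell_\infty$-approximate solution is a minimizer of $f_0:=\sup_{i\in I}f_i$.

Finite linear systems always have least squares solutions; several proofs are given in [3]. For infinite linear systems, Goberna, Hiriart-Urruty and López [6] showed that existence may fail and depends on how the residual is measured. Existence theorems for convex systems, with $p=\infty$ and $p=1$, were then obtained in [5, Propositions 6.1 and 6.2]. Besides properness, they assume weak inf-local compactness and that a certain cone is a linear subspace. Hypotheses of this kind give existence for all exponents at once (Proposition 2.1 below). We ask what remains true without them, that is, what the *exponent set*
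$$
E(\mathrm S):=\{p\in[1,+\infty[\ :\ F_p\text{ attains its infimum}\}
$$
can be.

We call an inconsistent system *admissible* if $f$ is proper, as is assumed in [5, Proposition 6.2], and *summable* if $f$ is real-valued. A set of real numbers is *right-closed* if it contains the limits of its convergent decreasing sequences. It is *right-$F_\sigma$* if it is a countable union of right-closed sets. Theorems 4.1 and 4.2 show that the exponent sets are exactly the following subsets of $[1,+\infty[$.

| Banach space $X$ | Constraints | Summable systems | Admissible systems |
|---|---|---|---|
| reflexive, $\dim X\ge2$ | convex | $F_\sigma$ | right-$F_\sigma$ |
| reflexive, $\dim X\ge3$ | linear | $F_\sigma$ | right-$F_\sigma$ |
| separable, nonreflexive | linear or convex | analytic | analytic |

For instance, some linear system in three unknowns has a best $\ell_p$-approximate solution precisely when $p$ is rational. The irrational exponents form the exponent set of an admissible system if and only if the Banach space is not reflexive.

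These examples mark the limits of the existence results in [5]. In our linear examples in $\mathbb R^3$, the compactness hypothesis holds, and the cone hypothesis fails by a single half-line of recession directions. In the nonreflexive examples, the cone hypothesis holds and only compactness fails.

The dimensions in the table cannot be lowered. On the line, the exponent set of an admissible system is empty or full. For summable linear systems in the plane, the possible boundaries of $E(\mathrm S)$ in $]1,+\infty[$ are exactly the sets $\Lambda$ with $\sum_{p\in\Lambda}(p-1)<+\infty$.

To our knowledge, exponent sets have not been described before. Some of the tools have antecedents. Lemma 4.1 is a variant of Klee's representation of convex $F_\sigma$ sets as projections of closed convex sets [9]. Lifting over a strictly convex graph is used in [2] to prescribe the solutions of a parametric convex program. Lemma 4.2 is in the spirit of Kaufman's work [7], where analytic sets are realized, after renorming, as sets of points having a nearest point in a nonreflexive subspace. In [2] and [7] the data of the problem vary with the parameter. Here the system is fixed and only the exponent varies.

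Section 2 fixes notation. Section 3 proves that the conditions in the table are necessary, and Section 4 that they are sufficient. Section 5 treats linear systems in the plane, and Section 6 deals with $p=\infty$.

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $\mathbb N=\{1,2,\dots\}$, and $\Gamma(X)$ is the set of proper lsc convex functions on $X$. The indicator function of a set $A$ is $\delta_A$. A system is an indexed family, so it may repeat an inequality. It is *linear* if all the $f_i$ are continuous and affine.

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, and the analytic sets are stable under continuous images and countable unions [8, Section 14].

For an admissible system we put $r_p:=F_p^{1/p}$. This is the supremum of the $\ell_p$-norms of the finite subfamilies of $(f_i^+)_{i\in I}$. Hence $r_p(x)$ is convex in $x$, nonincreasing in $p$, and jointly lsc in $(p,x)$. Moreover $f_0\le r_p\le r_1=f$. If $f(x)<+\infty$, then $p\mapsto r_p(x)$ is continuous, by dominated convergence.

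For $g\in\Gamma(X)$ and $d\in X$, the following three properties are equivalent:

- $g$ is nonincreasing in the direction $d$;
- $g$ is bounded above on $x+\mathbb R_+d$ for some $x$;
- $\langle x^*,d\rangle\le0$ for all $x^*\in\operatorname{dom}g^*$.

Such vectors $d$ form the *recession cone* $\operatorname{rec}g$. We set
$$
R(\mathrm S):=\bigcap_{i\in I}\operatorname{rec}f_i .
$$
The first two descriptions show that $\operatorname{rec}r_p=R(\mathrm S)$ for every $p$. By the third, $R(\mathrm S)$ is the negative polar of $\overline{\operatorname{cone}}\operatorname{co}\bigcup_{i\in I}\operatorname{dom}f_i^*$. So the cone hypotheses of [5, Propositions 6.1 and 6.2] both say that $R(\mathrm S)$ is a linear subspace.

**Proposition 2.1.** *Let (S) be admissible. If $R(\mathrm S)$ is a linear subspace and the lower level sets of $f_0$ are weakly locally compact, then $E(\mathrm S)=[1,+\infty[$.*

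*Proof.* By [5, Lemma 3.1], a function $g\in\Gamma(X)$ attains its infimum if its lower level sets are weakly locally compact and $\overline{\operatorname{cone}}\operatorname{dom}g^*$ is a linear subspace. This applies to $g=r_p$, because $r_p\ge f_0$ and $\operatorname{rec}r_p=R(\mathrm S)$. $\square$

**Remark 2.1.** If $X=\mathbb R$ and $R(\mathrm S)$ is not a subspace, then all the $f_i$ are monotone in the same sense. A point then minimizes $F_p$ if and only if it minimizes every $f_i^+$. Thus the exponent set of an admissible system on the line is $\emptyset$ or $[1,+\infty[$.

## 3 Exponent sets: necessary conditions

**Proposition 3.1.** *Let (S) be admissible.*

*(i) If $X$ is reflexive, then $E(\mathrm S)$ is right-$F_\sigma$. It is $F_\sigma$ if, in addition, (S) is summable.*

*(ii) If $X$ is separable, then $E(\mathrm S)$ is analytic.*

*Proof.* (i) Let $B_n$ be the closed ball of radius $n$ about a fixed point of $\operatorname{dom}f$. By weak compactness, $m_n(p):=\min_{B_n}r_p$ exists, and it is finite. If $m_n(p)=m_{n+1}(p)$, a minimizer on $B_n$ is a local minimizer of the convex function $r_p$, hence a global one. Conversely, any global minimizer lies in some $B_n$. Therefore
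$$
E(\mathrm S)=\bigcup_{n\in\mathbb N}\{p:\ m_n(p)=m_{n+1}(p)\}. \tag{3.1}
$$

Each $m_n$ is nonincreasing. Fix $p$ and let $c:=\sup_{q>p}m_n(q)\le m_n(p)$. The sets $\{x\in B_n:r_q(x)\le c\}$, $q>p$, are nonempty, weakly compact and nested, so they have a common point $x$. Lower semicontinuity in the exponent gives $r_p(x)\le c$. Thus $m_n$ is right-continuous, and the sets in (3.1) are right-closed.

If (S) is summable, then $m_n$ is an infimum of continuous functions of $p$. Being upper semicontinuous and nonincreasing, it is also left-continuous. The sets in (3.1) are then closed.

(ii) The function $m(p):=\inf_Xr_p$ is monotone, hence Borel. So $E(\mathrm S)$ is the projection of the Borel set $\{(p,x):r_p(x)\le m(p)\}$. $\square$

**Remark 3.1.** The two classes in (i) differ. Remove from a Cantor set $K\subset[1,2]$ the points that are isolated from the right. What remains is right-closed. Its complement in $K$ is countable and dense in $K$, so it is not $F_\sigma$, by Baire's theorem.

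## 4 Systems with a prescribed exponent set

The construction has two parts. A planar system moves its best $\ell_p$-approximate solution along a strictly convex arc as $p$ varies. Further inequalities, in additional variables, decide which points of the arc can be reached.

Let $U:=[0,\frac12]$ and, for $u\in U$,
$$
h(u):=\frac{u^2}{u^2+(1-u)^2},\qquad \gamma(u):=(u,h(u)).
$$
With $y=2u-1$ one has $h'(u)=2(1-y^2)/(1+y^2)^2$, so $h'$ increases strictly from $0$ to $2$ on $U$. The set
$$
D:=\operatorname{co}\gamma(U)=\{(u,v):u\in U,\ h(u)\le v\le u\}
$$
is compact and has nonempty interior. For $t\in U$, the affine function
$$
a_t(u,v):=v-h(t)-h'(t)(u-t)
$$
is nonnegative on $D$ and vanishes there only at $\gamma(t)$.

Given a Banach space $Z$, let $\pi:\mathbb R^2\times Z\to\mathbb R^2$ be the projection. We say that a closed convex set $C\subset\mathbb R^2\times Z$ *selects* $T\subset U$ if
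$$
\operatorname{int}D\subset\pi(C)\subset D\quad\text{and}\quad\{t\in U:\gamma(t)\in\pi(C)\}=T .
$$

**Lemma 4.1.** *Every $F_\sigma$ set $T\subset U$ is selected by a closed convex set $C\subset\mathbb R^2\times\mathbb R$ whose recession cone is $\{(0,0)\}\times\mathbb R_+$.*

*Proof.* Write $A:=\gamma(T)\cup\operatorname{int}D$ as an increasing union of nonempty compact sets $K_n$, and let
$$
C:=\overline{\operatorname{co}}\bigcup_{n\in\mathbb N}\big(K_n\times[n,+\infty[\big).
$$
Then $A\subset\pi(C)\subset D$, and the recession cone is as stated.

Let $t\in U\setminus T$ and $N\in\mathbb N$, so that $\varepsilon_N:=\min_{K_N}a_t>0$. The inequality
$$
w+N\varepsilon_N^{-1}a_t(u,v)\ge N
$$
holds on every $K_n\times[n,+\infty[$, thanks to the second term if $n\le N$ and to the first if $n>N$. So it holds on $C$. A point $(\gamma(t),w)\in C$ would therefore satisfy $w\ge N$ for all $N$, which is impossible. $\square$

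**Lemma 4.2.** *If $Z$ is not reflexive, every analytic set $T\subset U$ is selected by a bounded closed convex set $C\subset\mathbb R^2\times Z$.*

*Proof.* Take $z^*\in Z^*$ of norm one and let
$$
M:=\{z\in Z:\|z\|\le2,\ \langle z^*,z\rangle=1\}.
$$
This set contains a translate of a ball of the nonreflexive space $\ker z^*$, so it is not relatively weakly compact. By the Kadets–Pełczyński theorem [1, Theorem 1.5.6], a bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.

Choose a basic sequence in $M$ and label its terms $z_s$ by the nonempty finite sequences $s$ of positive integers. Let $Z_0$ be its closed span and $z_s^*\in Z_0^*$ its coefficient functionals. Writing $|s|$ for the length of $s$, put $\mu_s:=2^{|s|}z_s^*$. Let $\mu_\emptyset$ be the constant $1$.

The set $A:=\gamma(T)\cup\operatorname{int}D$ is the image of a continuous map $\eta:\mathbb N^{\mathbb N}\to\mathbb R^2$. Denoting by $\sigma|n$ the first $n$ terms of $\sigma$, define
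$$
C:=\overline{\operatorname{co}}\Big\{\Big(\eta(\sigma),\sum_{n\in\mathbb N}2^{-n}z_{\sigma|n}\Big):\sigma\in\mathbb N^{\mathbb N}\Big\}\subset D\times(M\cap Z_0).
$$
Clearly $A\subset\pi(C)\subset D$. At the generator associated with $\sigma$, the value of $\mu_s$ is $1$ if $\sigma$ extends $s$, and $0$ otherwise. Consequently every $(y,z)\in C$ satisfies
$$
\mu_s(z)\ge0,\qquad\sum_{j\in\mathbb N}\mu_{(s,j)}(z)\le\mu_s(z) \tag{4.1}
$$
for all $s$, including $s=\emptyset$. Indeed, the corresponding inequalities for finite partial sums pass to the closed convex hull.

Fix $(y,z)\in C$ and let $L_n:=\sum_{|s|=n}\mu_s(z)$. By (4.1), $L_n\le1$. Applying $z^*$ to the basis expansion of $z$ and rearranging the nonnegative terms, we get
$$
1=\sum_{n\in\mathbb N}2^{-n}L_n .
$$
So $L_n=1$ for all $n$, and the second inequality in (4.1) is always an equality. We can therefore choose, term by term, a sequence $\sigma$ with $\mu_{\sigma|n}(z)>0$ for all $n$.

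Suppose now that $y=\gamma(t)$ with $t\notin T$. Then $\gamma(t)\notin A$, so $a_t(\eta(\sigma))>0$. By continuity, there are $n$ and $\varepsilon>0$ such that $a_t\circ\eta\ge\varepsilon$ on all extensions of $\sigma|n$. The inequality $a_t(y')\ge\varepsilon\mu_{\sigma|n}(z')$ then holds at every generator $(y',z')$, hence on $C$. At $(y,z)$ it gives $0\ge\varepsilon\mu_{\sigma|n}(z)>0$, a contradiction. $\square$

Let $(\mathrm S_0)$ be an admissible linear system in $\mathbb R^2$, and let $G_p$ be the sum of the $p$-th powers of its residuals. We say that $(\mathrm S_0)$ *traces* a function $\tau:[1,+\infty[\to U$ if $\operatorname{dom}G_1$ meets $\operatorname{int}D$ and, for each $p$, the point $\gamma(\tau(p))$ is the unique minimizer of $G_p$.

**Lemma 4.3.** *Assume that $(\mathrm S_0)$ traces $\tau$ and that $C\subset\mathbb R^2\times Z$ selects $T$. Let (S) consist of the inequalities of $(\mathrm S_0)$, composed with $\pi$, and of any linear system with solution set $C$. Then (S) is admissible and $E(\mathrm S)=\tau^{-1}(T)$. If $(\mathrm S_0)$ is summable and $Z$ is separable, (S) can be chosen summable.*

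*Proof.* We have $F_p\ge G_p\circ\pi$, with equality on $C$. Outside $C$, the inequality is strict wherever $G_p\circ\pi$ is finite.

Pick $o\in\operatorname{int}D\cap\operatorname{dom}G_1$. The half-open segment $[o,\gamma(\tau(p))[$ lies in $\operatorname{int}D\subset\pi(C)$. By convexity, $G_p$ tends to $\min G_p$ along it. Hence (S) is admissible and $\inf F_p=\min G_p$. The minimizers of $F_p$ are thus the points of $C$ that project onto $\gamma(\tau(p))$. Such points exist if and only if $\tau(p)\in T$.

If $Z$ is separable, the separation theorem and the Lindelöf property describe $C$ by a sequence of inequalities $\langle x_k^*,x\rangle\le b_k$. It suffices to scale them so that $\|x_k^*\|+|b_k|\le2^{-k}$. $\square$

**Lemma 4.4.** *Some system of eight linear inequalities traces a homeomorphism from $[1,+\infty[$ onto $[0,\frac12[$.*

*Proof.* Take $u\le0$ twice, $v\le0$ four times, and $1-u\le0$ and $1-v\le0$ once each. Then
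$$
G_p(u,v)=2(u^+)^p+((1-u)^+)^p+4(v^+)^p+((1-v)^+)^p .
$$
Put $\xi:=2^{-1/(p-1)}$, with $\xi:=0$ for $p=1$. The unique minimizer is given by $u=\xi/(1+\xi)$ and $v=\xi^2/(1+\xi^2)=h(u)$. $\square$

To reach the right-$F_\sigma$ sets, we make the minimizer jump at prescribed exponents.

**Lemma 4.5.** *For every right-$F_\sigma$ set $E\subset[1,+\infty[$ there are an admissible linear system in $\mathbb R^2$, tracing a function $\tau$ with values in $[\frac14,\frac38]$, and an $F_\sigma$ set $T\subset[\frac14,\frac38]$, such that $E=\tau^{-1}(T)$.*

*Proof.* Write $E=\bigcup_nE_n$ with each $E_n$ right-closed. Every point of $\overline{E_n}\setminus E_n$ is greater than $1$ and is the left endpoint of a component of $\mathbb R\setminus\overline{E_n}$. So there are only countably many such points. Let $(q_k)_{k\in\mathbb N}$ be a dense sequence in $]1,+\infty[$ containing all of them, for all $n$. Define
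$$
\tau(p):=\frac14+\sum_{k:\,q_k\le p}2^{-k-3},\qquad\theta_k:=\frac14+\sum_{j:\,q_j<q_k}2^{-j-3},\qquad T:=\bigcup_n\overline{\tau(E_n)} .
$$
The function $\tau$ is strictly increasing and right-continuous, and $\tau(p)\le\theta_k\le\tau(q_k)$ whenever $q_k>p$. Hence
$$
\inf\{\theta_k:q_k>p\}=\tau(p). \tag{4.2}
$$

Clearly $E\subset\tau^{-1}(T)$. Conversely, let $\tau(p)=\lim_m\tau(p_m)$ with all $p_m\in E_n$. Strict monotonicity forces $p_m\to p$. If $p\notin E_n$, then $p=q_k$ for some $k$, and right-closedness gives $p_m<p$ for large $m$. But then $\tau(p_m)\le\tau(p)-2^{-k-3}$, a contradiction. So $E=\tau^{-1}(T)$.

We now build the system. Let $c_{kj}:=\varepsilon_k(j\log^2(j+1))^{-1/q_k}$, with $\varepsilon_k>0$ chosen so that $\sum_jc_{kj}^{q_k}=2^{-k-2}$. Then $c_{kj}\le1$. The sum $\sum_jc_{kj}^p$ is infinite for $p<q_k$, and is at most $2^{-k-2}$ for $p\ge q_k$. Consider the inequalities
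$$
-ju\le0,\qquad c_{kj}(u-\theta_k)\le0\qquad(j,k\in\mathbb N), \tag{4.3}
$$
and let $H_p(u)$ be the sum of the $p$-th powers of their residuals. By (4.2), $\operatorname{dom}H_p=[0,\tau(p)]$. On this interval,
$$
H_p(u)=\sum_{k:\,q_k\le p}\Big(\sum_jc_{kj}^p\Big)\big((u-\theta_k)^+\big)^p,
$$
which is Lipschitz with constant at most $\frac14p\,2^{1-p}$.

The function $\psi(u):=1-u+h(u)/4$ satisfies $\psi\ge\frac12$ and $\psi'\le-\frac12$ on $U$. Thus $(\psi^p)'\le-\frac12p\,2^{1-p}$, and so
$$
\psi^p+H_p\ \text{ is strictly decreasing on }[0,\tau(p)]. \tag{4.4}
$$

Let $(\mathrm S_0)$ consist of (4.3) together with
$$
1-u+v/4\le0,\qquad-j\,a_t(u,v)\le0\quad(j\in\mathbb N,\ t\in U\cap\mathbb Q).
$$
Then $\operatorname{dom}G_p=\{(u,v):0\le u\le\tau(p),\ v\ge h(u)\}$, which meets $\operatorname{int}D$. On this domain, $G_p=(1-u+v/4)^p+H_p(u)>0$. By (4.4), the unique minimizer is $\gamma(\tau(p))$. $\square$

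**Theorem 4.1 (Exponent sets in reflexive spaces).** *Let $X$ be reflexive with $\dim X\ge2$, and let $E\subset[1,+\infty[$.*

*(i) $E$ is the exponent set of a summable system in $X$ if and only if $E$ is $F_\sigma$.*

*(ii) $E$ is the exponent set of an admissible system in $X$ if and only if $E$ is right-$F_\sigma$.*

*In both cases the system can be chosen linear when $\dim X\ge3$, and linear with $R(\mathrm S)$ a half-line when $X=\mathbb R^3$. In (i) one may instead use just two real-valued convex functions.*

*Proof.* Necessity is Proposition 3.1(i). Composition with a continuous linear surjection preserves exponent sets, admissibility and summability. It is therefore enough to construct linear systems in $\mathbb R^3$ and convex systems in $\mathbb R^2$.

*Linear systems in $\mathbb R^3$.* For (i), take $\tau$ from Lemma 4.4 and $T:=\tau(E)$, which is $\sigma$-compact. For (ii), take $\tau$ and $T$ from Lemma 4.5. Lemmas 4.1 and 4.3 give the required system, and $R(\mathrm S)=\{(0,0)\}\times\mathbb R_+$.

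*Convex systems in $\mathbb R^2$.* Given an $F_\sigma$ set $T\subset U$, take $C$ from Lemma 4.1 and define
$$
\phi(u,w):=\min\{v'+3|u-u'|+|w-w'|:(u',v',w')\in C\}.
$$
The minimum exists, since $C$ is closed and $D$ is compact. The function $\phi$ is real-valued, nonnegative and convex. As $\pi(C)$ is dense in $D$,
$$
\tilde h(u):=\inf_w\phi(u,w)=\min_{(u',v')\in D}\big(v'+3|u-u'|\big).
$$
Since $h$ is $2$-Lipschitz, for $u\in U$ the last minimum is attained only at $\gamma(u)$. Consequently,
$$
\text{for }u\in U,\ \ \inf_w\phi(u,w)=h(u),\ \text{ and this infimum is attained if and only if }u\in T. \tag{4.5}
$$

For (ii), take $\tau$ and $T$ from Lemma 4.5, and let (S) consist of (4.3) and $1-u+\phi(u,w)/4\le0$. Then $\inf_wF_p(\cdot,w)$ equals $\psi^p+H_p>0$ on $[0,\tau(p)]$, and $+\infty$ elsewhere. So (S) is admissible, and (4.4) and (4.5) give $E(\mathrm S)=\tau^{-1}(T)=E$.

For (i), let (S) be $\{1+\phi(u,w)\le0,\ 1-u\le0\}$. The function
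$$
\inf_wF_p(u,w)=(1+\tilde h(u))^p+((1-u)^+)^p
$$
does not depend on $T$. It is convex on $\mathbb R$ and strictly convex on $U$. Its derivative vanishes at $u\in\,]0,\frac12[$ exactly when
$$
p=1+\frac{-\log h'(u)}{\log\big((1+h(u))/(1-u)\big)} .
$$
Let $u_1\in\,]0,\frac12[$ satisfy $h'(u_1)=1$. On $]0,u_1]$, the numerator decreases strictly from $+\infty$ to $0$, and the denominator is positive and increasing. So the unique minimizer is $\tau(p)$, where $\tau$ is a homeomorphism from $[1,+\infty[$ onto $]0,u_1]$. With $T:=\tau(E)$, (4.5) gives $E(\mathrm S)=E$. $\square$

**Theorem 4.2 (Exponent sets in nonreflexive spaces).** *Let $X$ be a nonreflexive Banach space. Every analytic set $E\subset[1,+\infty[$ is the exponent set of an admissible linear system in $X$ with $R(\mathrm S)=\{0\}$. If $X$ is separable, this system can be chosen summable, and every admissible system in $X$ has an analytic exponent set.*

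*Proof.* Up to isomorphism, $X=\mathbb R^2\times Z$ with $Z$ nonreflexive. Take $\tau$ from Lemma 4.4, and apply Lemmas 4.2 and 4.3 to the analytic set $T:=\tau(E)$. Since $C$ is bounded, $R(\mathrm S)=\{0\}$. The last assertion is Proposition 3.1(ii). $\square$

**Corollary 4.1.** *A Banach space is reflexive if and only if no admissible linear system in it has exponent set $[1,+\infty[\,\setminus\mathbb Q$.*

*Proof.* A right-closed set that is dense in an open interval contains that interval. So right-closed sets of irrationals are nowhere dense. By Baire's theorem, $[1,+\infty[\,\setminus\mathbb Q$ is not right-$F_\sigma$. Since it is analytic, Proposition 3.1(i) and Theorem 4.2 give the result. $\square$

## 5 Linear systems in the plane

Let (S) be an admissible linear system in $\mathbb R^2$. We denote by $\Lambda(\mathrm S)$ the set of boundary points of $E(\mathrm S)$ that lie in $]1,+\infty[$.

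If $R(\mathrm S)=\{0\}$, then $\Lambda(\mathrm S)=\emptyset$ by Proposition 2.1. Otherwise we choose coordinates with $(0,1)\in R(\mathrm S)$, so that
$$
f_i(u,w)=\alpha_iu-\beta_iw+b_i,\qquad\beta_i\ge0 .
$$
Let $I_0:=\{i:\beta_i=0\}$. Let $Q_p$ be the projection of $\operatorname{dom}F_p$ on the $u$-axis, and $Q$ the projection of the solution set of $\{f_i\le0,\ i\notin I_0\}$. These are intervals, and $Q$ may be empty. Put
$$
G_p(u):=\sum_{i\in I_0}\big((\alpha_iu+b_i)^+\big)^p,\qquad g_p:=G_p+\delta_{\overline{Q_p}}\in\Gamma(\mathbb R).
$$
The intervals $\Delta_p:=\operatorname{dom}g_p$ increase with $p$. If (S) is summable, then $g_p=G_p$ and $\Delta_p=\mathbb R$.

**Lemma 5.1.** *One has $\inf F_p=\inf g_p$. Moreover, $p\in E(\mathrm S)$ if and only if some minimizer of $g_p$ belongs to $Q$.*

*Proof.* We have $F_p(u,w)\ge G_p(u)$. For $u\in Q_p$, dominated convergence gives $F_p(u,w)\to G_p(u)$ as $w\to+\infty$. Hence $\inf F_p=\inf_{Q_p}G_p$. By convexity, adding the endpoints of $Q_p$ does not lower this infimum. Finally, when $G_p(u)$ is finite, $F_p(u,w)=G_p(u)$ holds for some $w$ exactly when $u\in Q$. $\square$

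We shall use two classical facts [10, Chapter 15]. First, the zeros $\zeta_k$ of a nonzero bounded holomorphic function on the unit disc satisfy $\sum_k(1-|\zeta_k|)<+\infty$. On the half-plane $\operatorname{Re}z>1$, this condition reads $\sum_k(p_k-1)/p_k^2<+\infty$ for real zeros $p_k$. Second, every sequence in the disc satisfying the condition is the zero sequence of a Blaschke product.

**Theorem 5.1 (Switching exponents in the plane).** *For every admissible linear system (S) in $\mathbb R^2$, the set $\Lambda(\mathrm S)$ is bounded and has finitely many accumulation points. If (S) is summable, then*
$$
\sum_{p\in\Lambda(\mathrm S)}(p-1)<+\infty . \tag{5.1}
$$

*Proof.* We may assume $R(\mathrm S)\neq\{0\}$ and use the notation above. Let $N\subset\mathbb R$ be the solution set of the nonconstant inequalities indexed by $I_0$. For each finite endpoint $c$ of $Q$, put $\rho_i:=\alpha_ic+b_i$ and $I_c:=\{i\in I_0:\rho_i>0\}$. Consider the following properties of $p$:

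- (a) $N\cap\Delta_p\ne\emptyset$;
- (b) $g_p$ is bounded above on some half-line;
- (c) $\Delta_p$ meets $]c,+\infty[$;
- (c′) $\Delta_p$ meets $]-\infty,c[$;
- (d) $c\in\Delta_p$;
- (e) $c\in\Delta_p$ and $\sum_{i\in I_c}|\alpha_i|\rho_i^{p-1}<+\infty$.

Each of them, once true, stays true as $p$ increases. After deleting finitely many points, we can thus split $]1,+\infty[$ into finitely many open intervals $V$ on which each property holds always or never.

If (S) is summable, we can take $V=\,]1,+\infty[$. Indeed, (a) then means $N\ne\emptyset$, and (b) means that the $\alpha_i$, $i\in I_0$, are all nonnegative or all nonpositive. The other properties hold already for $p=1$, because $\sum_{i\in I_c}|\alpha_i|\le G_1(c-1)+G_1(c+1)$.

Fix one interval $V$. If (a) holds on $V$, then $\inf F_p$ is the contribution of the constant inequalities. It is attained exactly when the nonconstant inequalities of (S) have a common solution, and this does not depend on $p\in V$.

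Suppose that (a) fails on $V$. Every point of $\Delta_p$ then violates a nonconstant inequality indexed by $I_0$. Since $p>1$, it follows that $g_p$ is strictly convex on $\Delta_p$. If (b) holds, $g_p$ has no minimizer, and $E(\mathrm S)\cap V=\emptyset$. If (b) fails, $g_p$ has a unique minimizer $u(p)$, and Lemma 5.1 gives
$$
E(\mathrm S)\cap V=\{p\in V:u(p)\in Q\}.
$$
This set is a Boolean combination of the sets $\{p\in V:u(p)>c\}$ and $\{p\in V:u(p)<c\}$, where $c$ runs over the finite endpoints of $Q$. By symmetry, it suffices to study the boundary in $V$ of $V_c:=\{p\in V:u(p)>c\}$.

If (c) fails, then $V_c=\emptyset$. If (c) holds and (d) fails, then $V_c=V$. If both hold, then $p\in V_c$ exactly when the right derivative of $G_p$ at $c$ is negative. By monotone convergence of the difference quotients, this derivative is $p\,\Psi(p)$, where
$$
\Psi(p):=\sum_{i\in I_c}\alpha_i\rho_i^{p-1}\in[-\infty,+\infty[ .
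$$
If (e) fails, then $\Psi=-\infty$ on $V$, and $V_c=V$.

In the remaining case, the series converges absolutely and defines a holomorphic function on $\operatorname{Re}z>\inf V$. Since $\sum_{i\in I_c}\rho_i^p<+\infty$, only finitely many $\rho_i$ exceed any given positive number. Group the terms with equal $\rho_i$. If all the resulting coefficients vanish, then $V_c=\emptyset$. Otherwise let $\rho$ be the largest value with a nonzero coefficient. Then $\rho^{1-p}\Psi(p)$ tends to that coefficient as $p\to+\infty$. So the zeros of $\Psi$ in $V$ form a bounded set, which can accumulate only at $\inf V$. They include all boundary points of $V_c$ in $V$. This proves the first assertion.

In the summable case, $\rho^{1-z}\Psi(z)$ is bounded on $\operatorname{Re}z>1$ by $\sum_{i\in I_c}|\alpha_i|$. Its real zeros satisfy $\sum(p-1)/p^2<+\infty$ and form a bounded set. This gives (5.1). $\square$

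**Theorem 5.2 (Sharpness).** *Let $A$ be a relatively closed or an open subset of $]1,+\infty[$, with relative boundary $\Lambda$. There is a summable linear system (S) in $\mathbb R^2$ with $E(\mathrm S)\cap\,]1,+\infty[\,=A$ if and only if $\sum_{p\in\Lambda}(p-1)<+\infty$.*

*Proof.* Necessity is (5.1). For sufficiency, let $A$ first be closed. List the points of $\Lambda$ as $(p_k)$, writing the isolated points of $A$ twice and the others once. Put $\zeta_k:=e^{1-p_k}$ and
$$
B(z):=\prod_k\frac{\zeta_k-z}{1-\zeta_kz},\qquad\Phi(z):=\pm(1-z)^2B(z)=\sum_{n\ge0}c_nz^n .
$$
The factor $(1-z)^2$ is the usual device for smoothing $B$ at $1$. Since $|1-z|\le2|1-\zeta_kz|$ on the disc,
$$
|B'(z)|\le\sum_k\frac{1-\zeta_k^2}{|1-\zeta_kz|^2}\le\frac{8}{|1-z|^2}\sum_k(p_k-1).
$$
So $\Phi'$ is bounded. Hence $\sum_n n^2c_n^2<+\infty$, and therefore $\sum_n|c_n|<+\infty$. The $c_n$ are real, are not all zero, and have sum zero. Both signs thus occur among them.

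The set $\Lambda$ is locally finite in $]1,+\infty[$. On this interval, $p\mapsto\Phi(e^{1-p})$ vanishes exactly on $\Lambda$, and changes sign exactly at those points of $\Lambda$ that are not isolated in $A$. We can therefore fix the sign of $\Phi$ so that
$$
\Phi(e^{1-p})\le0\iff p\in A\qquad(p>1).
$$

Consider the system
$$
c_nu+e^{-n}\le0\quad(n\ge0),\qquad2^{-k}(-ku-w)\le0\quad(k\in\mathbb N).
$$
Every $u$ violates a nonconstant inequality of the first group, and the total residual is finite everywhere. So the system is summable. For $p>1$, the function $G_p$ is strictly convex and coercive, and
$$
G_p'(0)=p\sum_{n\ge0}c_ne^{-n(p-1)}=p\,\Phi(e^{1-p}).
$$
Its minimizer is thus nonnegative exactly when $p\in A$. The second group gives $Q=[0,+\infty[$, and Lemma 5.1 settles the closed case.

If the second group is replaced by $2^{-k}(k+k^2u-w)\le0$, $k\in\mathbb N$, then $Q=\,]-\infty,0[$. This realizes the complement of $A$, which has the same boundary, and settles the open case. $\square$

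In particular, summable linear systems in the plane realize $\{1+n^{-2}:n\in\mathbb N\}$ on $]1,+\infty[$, but not $\{1+n^{-1}:n\in\mathbb N\}$.

**Example 5.1.** Consider the system
$$
u+1\le0,\qquad-4u+\tfrac12\le0,\qquad4u+\tfrac14\le0,\qquad2^{-k}(-ku-w)\le0\quad(k\in\mathbb N).
$$
Here $Q=[0,+\infty[$ and $G_p'(0)=p(1-2^{2-p})^2$ for all $p\ge1$. By Lemma 5.1, $E(\mathrm S)=\{2\}$. The system has a least squares solution, and no best $\ell_p$-approximate solution for any other finite $p$.

## 6 Best approximate solutions for the uniform norm

For summable linear systems in finite dimension, the exponent $\infty$ is tied to the finite ones. For admissible systems it is not.

**Proposition 6.1.** *(i) A summable linear system in $\mathbb R^n$ has a best $\ell_\infty$-approximate solution if and only if $\inf f>0$. In particular, it has one whenever $E(\mathrm S)\ne\emptyset$.*

*(ii) Every right-$F_\sigma$ set $E\subset[1,+\infty[$ is the exponent set of two admissible linear systems in $\mathbb R^3$, exactly one of which has a best $\ell_\infty$-approximate solution.*

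*Proof.* (i) We prove the following alternative for every linear system in $\mathbb R^n$, consistent or not, with $\sum_if_i^+$ real-valued: either $\inf\sum_if_i^+=0$, or $\sup_if_i^+$ attains a positive minimum. For an inconsistent system we have $0<f_0\le r_p\le f$, so (i) follows from it.

We use induction on $n$. If $R(\mathrm S)=\{0\}$, which covers $n=0$, then $\sup_if_i^+$ has bounded level sets and attains its minimum. If that minimum is zero, the system is consistent and the first alternative holds.

Otherwise take $d\in R(\mathrm S)\setminus\{0\}$. Let $I_0$ index the functions that are constant in the direction $d$. They form a system on $\mathbb R^n/\mathbb Rd$, to which the induction hypothesis applies. By dominated convergence, for every $x$,
$$
\sum_{i\notin I_0}f_i^+(x+td)\to0\qquad(t\to+\infty).
$$
So the first alternative passes from the subsystem to the system. If instead $\sup_{i\in I_0}f_i^+$ attains a positive minimum at $x$, then $\sup_{i\in I}f_i^+$ attains the same minimum at $x+td$ for large $t$.

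(ii) Take the system, the function $\tau$ and the set $T$ constructed in Lemma 4.5. Let $T'$ be either $T$ or $T\cup\{\frac12\}$; in both cases $\tau^{-1}(T')=E$. Let $C\subset\mathbb R^3$ select $T'$. Apply Lemma 4.3, describing $C$ by all the linear inequalities valid on it. Then $E(\mathrm S)=E$.

Outside $C$ we have $f_0=+\infty$. On $C$ we have $f_0=1-u+v/4$, because this function is at least $\frac12$ there, while all the other constraint functions are at most $\frac14$. Its unique minimizer on $D$ is $\gamma(\frac12)$, and $\pi(C)$ is dense in $D$. So $f_0$ attains its infimum if and only if $\frac12\in T'$. $\square$
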